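# Wasserstein Distributionally Robust Regret-Optimal Control with Measurement Feedback in the Infinite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Kargin, Hajar, Malik and Hassibi characterized the infinite-horizon Wasserstein-2 distributionally robust regret-optimal (DR-RO) controller under full information and white nominal noise, and left the partially observed case open. We extend their theorem to linear time-invariant measurement feedback in all dimensions, with any rational positive-definite nominal spectrum and any bounded rational benchmark. We assume the usual rank conditions on the unit circle and that the optimal worst-case regret is positive. At every radius $r>0$ there is a unique saddle point, and its controller is exponentially stabilizing. The peak of the worst-case spectrum is $O((1+r)^{8/3})$, and this exponent is sharp over the class considered. The finite-dimensional structure also survives partial observation: a characteristic polynomial attached to the saddle point has rational coefficients of degree linear in the order of the data, and its roots give the optimal regret. With one control input or one measurement, this polynomial determines the controller through a linear Wiener–Hopf equation. For white nominal noise and the non-causal $H_2$ benchmark we obtain a direct analogue of the full-information equations. With one input, it reduces to a finite-dimensional fixed-point equation and gives an exact test of rationality.

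## 1. Introduction

A controller seldom knows the law of its disturbances, and it seldom observes them. The two difficulties interact. If the law is uncertain, disturbances that are nominally unrelated to the measurements may become correlated with them, and the controller must guard against this. We study the interaction over an infinite horizon, in a setting that combines two approaches to uncertainty.

**Regret-Optimal (RO) Control.** An RO controller minimizes its worst-case excess cost over a non-causal benchmark. Sabag et al. (2021) solved the full-information problem by reduction to a Nehari problem. Goel and Hassibi (2021) treated measurement feedback. There, no non-causal controller is best for every disturbance, and regret is an indefinite quadratic form.

**Distributionally Robust (DR) Control.** A DR controller minimizes a worst-case expectation over a set of laws. For a Wasserstein-2 ball of trajectory laws, Al Taha et al. (2023) reduced finite-horizon DR-RO control to a semidefinite program. Hajar et al. (2023) and Yan and Scherer (2025) did so for measurement feedback. These programs grow with the horizon. For expected cost and elliptical nominal laws, Nylöf et al. (2026) proved that affine policies are optimal.

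Our starting point is Kargin et al. (2023). Their Theorem 9 characterizes the infinite-horizon solution for full information and white nominal noise, and their Theorem 13 describes it by a finite-dimensional parameter. Kargin et al. (2024a) extended the optimality conditions to colored nominal noise, but returned to white noise for the finite parametrization. Related conditions are known for the full-information DR regulator (Hajar et al., 2024) and for filtering (Kargin et al., 2024b).

### 1.1 Contributions

All results concern linear time-invariant (LTI) controllers and hold under Assumption 1: rational data, rank conditions on the unit circle, a positive-definite nominal spectrum, and positive optimal worst-case regret.

**A Unique Saddle Point under Measurement Feedback.** Theorems 5 and 6 give existence, uniqueness, and necessary and sufficient optimality conditions. They contain Theorem 9 of Kargin et al. (2023) as a special case. The main difficulty is to show that the adversary does not concentrate power at single frequencies. We prove an a priori bound, with a sharp exponent, on the peak of the worst-case spectrum in terms of its total power.

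**Finite-Dimensional Structure.** Theorem 9 exhibits a polynomial with rational coefficients whose roots give the optimal regret. With one input or one measurement, Theorem 10 recovers the controller from it by a linear equation. To our knowledge, these results are new even for full information with a general colored nominal spectrum.

**Explicit Equations for White Nominal Noise.** For the white nominal noise and benchmark used by Hajar et al. (2023), Theorem 11 reduces the problem to one equation for a spectral factor. With one input, Corollary 12 reduces it to a finite-dimensional fixed-point equation and decides when the controller is rational.

Other infinite-horizon output-feedback results use different ambiguity sets. Gramlich et al. (2025) constrain the law of each single disturbance and obtain linear matrix inequalities. Brouillon et al. (2023) work with empirical nominal laws and stationarity of finite order. Here, as in Kargin et al. (2023), the ball constrains the law of the whole trajectory.

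## 2. Preliminaries and Problem Setup

### 2.1 Notations

We identify a time-invariant operator with its transfer function on $z=e^{j\omega}$. All transfer functions have real Fourier coefficients. The adjoint $X^*$ is continued off the circle as $X(1/z)^\top$. A function is causal if it contains only the powers $z^{-t}$, $t\ge0$. Its causal and strictly anticausal parts are $\{X\}_+$ and $\{X\}_-$. The bounded and the square-integrable causal functions form $H_\infty$ and $H_2$.

We write $|\cdot|$ for the Frobenius norm of a matrix, and
$$
\operatorname{Tr}X=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}X\,d\omega,\qquad \|X\|_F^2=\operatorname{Tr}(X^*X),\qquad \|X\|_{\rm op}=\operatorname*{ess\,sup}_\omega\sigma_{\max}(X).
$$
A bounded, uniformly positive-definite function has *canonical factorizations* $U^*U$ and $LL^*$ with $U^{\pm1},L^{\pm1}\in H_\infty$. The factors are unique up to a constant orthogonal matrix, and are rational if the function is (Wiener and Masani, 1957; Kailath et al., 2000).

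The letter $c$ denotes positive constants that depend only on the data in Assumption 1. They never depend on the radius $r$ or the level $\gamma$.

### 2.2 A Linear Dynamical System

Consider
$$
x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad s_t=C_sx_t+D_uu_t,\qquad y_t=C_yx_t+D_ww_t .
$$
The input is $u_t\in\mathbb R^d$, the measurement is $y_t\in\mathbb R^m$, and the stage cost is $|s_t|^2$. The disturbance $w_t\in\mathbb R^p$ includes the sensor noise. Let $(A,B_u)$ be stabilizable and $(A,C_y)$ detectable.

**Controller.** Fix a stabilizing observer-based controller, and add to its output the observer's residual filtered by $Q\in H_\infty^{d\times m}$. This is the Youla parametrization of stabilizing LTI controllers (Zhou et al., 1996). The closed-loop map from $w$ to $s$ is
$$
T_Q=T_1+T_2QT_3, \tag{1}
$$
where $T_1,T_2,T_3$ are stable and rational. We call $Q$ the controller, and use only the form (1) from now on. Full information is the case $T_3=I$.

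### 2.3 The Regret Measure

Fix a benchmark closed loop $T_\circ$, which need not be causal. For a disturbance supported on $\mathbb I_\tau=\{-\tau,\dots,\tau\}$, let
$$
\operatorname{Regret}(Q,w)=\|T_Qw\|_{\ell_2}^2-\|T_\circ w\|_{\ell_2}^2,\qquad C_Q=T_Q^*T_Q-T_\circ^*T_\circ .
$$
We charge the whole response to the disturbance, whereas Kargin et al. (2023) stop the cost at the end of the window. Our convention avoids terminal effects. Under full information and white nominal noise, it leads to exactly the operator problem treated in their Theorem 9.

Put
$$
\lambda(Q)=\operatorname*{ess\,sup}_\omega\lambda_{\max}(C_Q),\qquad \gamma_{\rm RO}=\inf_{Q\in H_\infty}\lambda(Q).
$$

**Assumption 1.**

1. $T_1,T_2,T_3\in H_\infty$ are rational. On the unit circle, $T_2$ has full column rank and $T_3$ has full row rank.
2. $T_\circ$ is rational with no poles on the circle, and $\gamma_{\rm RO}>0$.
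3. The nominal disturbance $w_\circ$ is zero-mean and weakly stationary. Its spectral density $M_\circ$ is rational and positive definite on the circle.

Take canonical factorizations $T_2^*T_2=\Delta^*\Delta$ and $T_3T_3^*=\Lambda\Lambda^*$. The non-causal $H_2$-optimal controller is
$$
Q_\circ=-(T_2^*T_2)^{-1}T_2^*T_1T_3^*(T_3T_3^*)^{-1}.
$$
The choice $T_\circ=T_{Q_\circ}$ is the benchmark of Hajar et al. (2023), and for $T_3=I$ that of Kargin et al. (2023). One may instead use the non-causal full-information benchmark, or take $T_\circ=0$ to minimize expected cost.

### 2.4 Distributionally Robust Regret-Optimal Control

Fix $r>0$. Let $\mathfrak W_\tau$ be the set of laws on $\mathbb R^{p|\mathbb I_\tau|}$ within Wasserstein-2 distance $r\sqrt{|\mathbb I_\tau|}$ of the law of $(w_{\circ,t})_{t\in\mathbb I_\tau}$.

**Problem 2 (DR-RO Control with Measurement Feedback).** Minimize over $Q\in H_\infty$
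$$
R(Q)=\lim_{\tau\to\infty}\frac1{|\mathbb I_\tau|}\sup_{\mathbb P\in\mathfrak W_\tau}\mathbb E_{\mathbb P}\operatorname{Regret}(Q,w).
$$

## 3. Main Theoretical Results

We first reduce Problem 2 to a problem at a fixed level $\gamma$, then solve both. Assumption 1 is in force throughout. Proofs are in Appendix A.

### 3.1 Reduction to a Suboptimal Problem via Strong Duality

Call $Q\in H_\infty$ *feasible at level* $\gamma$ if $\lambda(Q)<\gamma$. In that case write
$$
H_Q=(I-\gamma^{-1}C_Q)^{-1},\qquad \Psi_\gamma(Q)=\operatorname{Tr}(M_\circ H_Q).
$$
Define the ball of spectra
$$
\mathfrak M_r=\{\Phi\Phi^*:\ \Phi\in L_2^{p\times p},\ \|\Phi-M_\circ^{1/2}\|_F\le r\}.
$$
The next lemma adapts the duality formula of Al Taha et al. (2023) and Kargin et al. (2023, 2024a) to our setting.

**Lemma 3 (Strong Duality).** For every $Q\in H_\infty$, the limit $R(Q)$ exists, and
$$
R(Q)=\sup_{M\in\mathfrak M_r}\operatorname{Tr}(C_QM)=\inf_{\gamma>\lambda(Q)}\gamma\big(r^2-\operatorname{Tr}M_\circ+\Psi_\gamma(Q)\big). \tag{2}
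$$

**Problem 4 (Suboptimal DR-RO Control).** Given $\gamma>\gamma_{\rm RO}$, minimize $\Psi_\gamma$ over the controllers feasible at level $\gamma$.

### 3.2 Solution of the Suboptimal and Optimal Problems

**Theorem 5 (Suboptimal DR-RO Controller).** For every $\gamma>\gamma_{\rm RO}$, Problem 4 has a unique minimizer $Q_\gamma$. It is the only feasible controller satisfying
$$
\{T_2^*T_QMT_3^*\}_+=0,\qquad M=H_QM_\circ H_Q. \tag{3}
$$
It extends holomorphically to a neighborhood of $\{|z|\ge1\}\cup\{\infty\}$. The corresponding spectrum $M_\gamma$ satisfies
$$
M_\gamma\succeq c^{-1}I,\qquad \|M_\gamma\|_{\rm op}\le c\,(\operatorname{Tr}M_\gamma)^{4/3},\qquad \operatorname{Tr}M_\gamma\le\frac{\gamma^2\operatorname{Tr}M_\circ}{(\gamma-\gamma_{\rm RO})^2}. \tag{4}
$$

Write $H_\gamma$ for $H_{Q_\gamma}$ at level $\gamma$. The middle bound in (4) is uniform in $\gamma$. This is what keeps the optimal level above $\gamma_{\rm RO}$ at every finite radius.

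**Theorem 6 (Optimal DR-RO Controller).** For every $r>0$ there is exactly one $\gamma_\star>\gamma_{\rm RO}$ with
$$
\|(H_{\gamma_\star}-I)M_\circ^{1/2}\|_F=r. \tag{5}
$$
The pair $(Q_\star,M_\star)=(Q_{\gamma_\star},M_{\gamma_\star})$ is the unique saddle point of $\operatorname{Tr}(C_QM)$ on $H_\infty\times\mathfrak M_r$. The process $H_{\gamma_\star}w_\circ$ attains $R(Q_\star)$ as $\tau\to\infty$, and
$$
R(Q)\ge R(Q_\star)+c^{-1}\|Q-Q_\star\|_F^2\qquad(Q\in H_\infty). \tag{6}
$$
Moreover,
$$
\|M_\star\|_{\rm op}\le c(1+r)^{8/3},\qquad \gamma_\star-\gamma_{\rm RO}\ge c^{-1}(1+r)^{-4/3}. \tag{7}
$$
There are data satisfying Assumption 1 for which both orders in (7) are attained as $r\to\infty$.

**Remark 7.** Let $T_3=I$, $M_\circ=I$ and $T_\circ=T_{Q_\circ}$. Factor $M_\gamma=LL^*$ and set $S=\{\Delta Q_\circ L\}_-$. The first equation in (3) becomes $Q_\gamma=\Delta^{-1}\{\Delta Q_\circ L\}_+L^{-1}$. The second becomes $L^*L-(L^*L)^{1/2}=\gamma^{-1}S^*S$, that is,
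$$
L^*L=\tfrac14\Big(I+\sqrt{I+4\gamma^{-1}S^*S}\Big)^2 .
$$
These are the equations of Kargin et al. (2023, Theorem 9).

Every closed-loop map is affine in $Q$ with stable rational coefficients. Holomorphic extension therefore gives the following.

**Corollary 8.** For every $\gamma>\gamma_{\rm RO}$, all closed-loop impulse responses under $Q_\gamma$ decay exponentially.

## 4. Finite-Dimensional Structure and Controller Synthesis

In Remark 7, the function $S$ is rational and determines the solution. For general data, the Wiener–Hopf step does not lead to such a formula. Section 4.1 finds a rational object by a different route. Section 4.2 treats white nominal noise, and Section 4.3 gives a convergent synthesis method.

### 4.1 Finite-Dimensional Parametrization

Fix $\gamma>\gamma_{\rm RO}$. Completing the square gives $C_Q=F_Q^*F_Q+\Pi$, where
$$
F_Q=F_1+\Delta QT_3,\qquad F_1=\Delta^{-*}T_2^*T_1,\qquad \Pi=T_1^*T_1-F_1^*F_1-T_\circ^*T_\circ .
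$$
Since $\Pi\preceq C_{Q_\gamma}\prec\gamma I$, the function $H_\Pi=(I-\gamma^{-1}\Pi)^{-1}$ is positive definite. Define the Hermitian rational matrices of size $m+d$
$$
J=\begin{bmatrix}0&0\\0&\gamma I_d\end{bmatrix}-\Upsilon H_\Pi\Upsilon^*,\qquad W=\Upsilon H_\Pi M_\circ H_\Pi\Upsilon^*,\qquad \Upsilon=\begin{bmatrix}T_3\\F_1\end{bmatrix}.
$$
They depend only on the data and on $\gamma$.

Let $z_1,\dots,z_\kappa$ be the poles of the stacked matrix $[J;W]$ in $\{|z|>1\}\cup\{\infty\}$, with McMillan multiplicity, and let $\pi(z)=\prod_i(z^{-1}-z_i^{-1})$. McMillan degree is subadditive under sums and products, and is preserved by adjoints and inverses. Hence, if $T_1,T_2,T_3,T_\circ,M_\circ$ have degree at most $n$, then $\kappa=O(n)$ with an absolute constant.

From the solution of Problem 4, form
$$
a=\begin{bmatrix}\Delta Q_\gamma&I_d\end{bmatrix},\qquad e=\begin{bmatrix}I_m\\-\Delta Q_\gamma\end{bmatrix},\qquad Z=\gamma^{-1}F_{Q_\gamma}M_\gamma T_3^*,
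$$
and the polynomial in $\mu$
$$
\chi(z,\mu)=\det\big(\mu J-W+eZ^*aJ\big). \tag{8}
$$
The functions $a,e,Z$ need not be rational, but $\chi$ always is.

**Theorem 9 (Rational Characteristic Polynomial).** There is a real array $\theta\in\mathbb R^{(m+d+1)\times(\kappa+1)}$ such that
$$
\chi(e^{j\omega},\mu)=|\pi(e^{j\omega})|^{-2}\sum_{k=0}^{m+d}\sum_{i=0}^{\kappa}\theta_{ki}\,\mu^k\cos(i\omega). \tag{9}
$$
At each frequency, $\chi$ has $m$ negative and $d$ nonnegative roots. Its positive roots are the nonzero eigenvalues of $M_\circ(H_\gamma-H_\Pi)$. If $\varphi$ denotes the sum of the nonnegative roots, then at $\gamma=\gamma_\star$,
$$
R(Q_\star)=\gamma_\star\Big(r^2+\operatorname{Tr}\big(M_\circ(H_\Pi-I)\big)+\operatorname{Tr}\varphi\Big). \tag{10}
$$

The optimal regret is thus an integral of an algebraic function specified by $\gamma_\star$ and $\theta$. In the scalar case of Remark 7, $\chi=S^*S-\gamma(\mu^2+\mu)$, so $\theta$ generalizes the known parameter.

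**Theorem 10 (Recovery of the Controller).**

1. Let $d=1$. Let $\mu_+$ be the largest root of (9), and set $\Omega=W-\mu_+J$. The equation $\{v\Omega\}_+=0$ has a nonzero row solution $v=[v_1\ \ v_2]\in H_2$, where $v_2$ is scalar. Every nonzero $H_2$ solution gives $Q_\gamma=\Delta^{-1}v_1/v_2$.
2. Let $m=1$. Let $\mu_-$ be the smallest root of (9), and set $\Omega=J^{-1}(W-\mu_-J)J^{-1}$. The equation $\{\Omega v\}_+=0$ has a nonzero column solution $v=[v_1;v_2]\in H_2$, where $v_1$ is scalar. Every nonzero $H_2$ solution gives $Q_\gamma=-\Delta^{-1}v_2/v_1$.

### 4.2 Explicit Equations for White Nominal Noise

Let $M_\circ=I$ and $T_\circ=T_{Q_\circ}$. Define
$$
V=\Lambda^{-1}T_3,\qquad D=\gamma^{-1}F_1(I-V^*V)F_1^*\succeq0 .
$$
The rational function $D$ measures the effect of the disturbance directions that the sensors cannot see. It vanishes under full information. Choose a realization $\{\Delta Q_\circ\Lambda\}_-=\overline C(z^{-1}I-\overline A)^{-1}\overline B$ with $\overline A$ Schur stable.

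**Theorem 11 (White Nominal Noise).** Let $M_\circ=I$, $T_\circ=T_{Q_\circ}$ and $\gamma>\gamma_{\rm RO}$. The equation
$$
U(I+D)^{-1}U^*-\big(U(I+2D)(I+D)^{-2}U^*\big)^{1/2}=\gamma^{-1}SS^*,\qquad S=\{U\Delta Q_\circ\Lambda\}_-, \tag{11}
$$
has a solution with $U^{\pm1}\in H_\infty^{d\times d}$, unique up to a constant orthogonal left factor. The controller is
$$
Q_\gamma=Q_\circ-\Delta^{-1}U^{-1}S\Lambda^{-1}. \tag{12}
$$
The function $S$ is rational. If $U=\sum_{t\ge0}U_tz^{-t}$, then
$$
S=\overline C_\gamma(z^{-1}I-\overline A)^{-1}\overline B,\qquad \overline C_\gamma=\sum_{t\ge0}U_t\overline C\,\overline A^{\,t}. \tag{13}
$$

**Corollary 12 (One Control Input).** If in addition $d=1$, then (11) reads
$$
|U|^2=\frac{1+2D}{4}\big(1+\sqrt{\zeta}\big)^2,\qquad \zeta=1+\frac{4(1+D)SS^*}{\gamma(1+2D)}. \tag{14}
$$
Consider the following map on row vectors. Substitute the vector for $\overline C_\gamma$ in the first formula of (13), take the canonical factor in (14) with $U_0>0$, and return $\sum_tU_t\overline C\,\overline A^{\,t}$. This map has exactly one fixed point, and it yields $Q_\gamma$ through (12). The controller $Q_\gamma$ is rational if and only if $\zeta$ is the square of a rational function.

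### 4.3 Synthesis by Finite-Dimensional Convex Programs

Return to general data. Let $\mathcal P_k$ be the space of controllers $\sum_{t=0}^kQ_tz^{-t}$. Minimizing $\Psi_\gamma$ over its feasible elements is a convex problem in $dm(k+1)$ variables. It involves no spectral factorization.

**Corollary 13.** Fix $\gamma>\gamma_{\rm RO}$. For all large $k$, this problem has a minimizer $Q^{(k)}$, and $\|Q^{(k)}-Q_\gamma\|_F=O(\varrho^k)$ for some $\varrho<1$. If $\gamma=\gamma_\star$, then $R(Q^{(k)})-R(Q_\star)=O(\varrho^{2k})$. Here $\varrho$ and the implied constants depend on $\gamma$ and the data.

## 5. Examples

**Sharpness of the exponents.** Let
$$
T_1=\operatorname{diag}(0,1+z^{-1}),\qquad T_2=T_3^\top=[1\ \ 0]^\top,\qquad T_\circ=0,\qquad M_\circ=I.
$$
Then $C_Q=\operatorname{diag}(|Q|^2,2+2\cos\omega)$ and $\gamma_{\rm RO}=4$. The controller $Q=0$ satisfies (3). With $\gamma=4+\varepsilon$,
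$$
H_\gamma=\operatorname{diag}\Big(1,\frac{\gamma}{\varepsilon+4\sin^2(\omega/2)}\Big).
$$
As $\varepsilon\downarrow0$, equation (5) gives $r^2\asymp\varepsilon^{-3/2}$. Hence $\gamma_\star-\gamma_{\rm RO}\asymp r^{-4/3}$ and $\|M_\star\|_{\rm op}\asymp\varepsilon^{-2}\asymp r^{8/3}$.

**Irrationality caused by an unmeasured disturbance.** Let
$$
T_1=[1\ \ \ \beta(1+z^{-1})],\qquad T_2=z^{-1},\qquad T_3=[1\ \ 0],
$$
with $M_\circ=I$ and $T_\circ=T_{Q_\circ}$. Then $Q_\circ=-z$, and $\gamma_{\rm RO}\ge\inf_Q\|Q+z\|_{\rm op}^2=1$. Also
$$
D=\gamma^{-1}\beta^2(2+z+z^{-1}),\qquad S=-U_0z .
$$
The nominal $H_2$ controller is $Q=0$ for every $\beta$. If $\beta=0$, then $U$ is constant and $Q_\star=0$ at every radius.

If $\beta\ne0$, then $1+2D$ has two simple zeros, at which $1+D=1/2$. Since $SS^*=U_0^2>0$, the function $\zeta$ has simple poles there and is not a square. So $Q_\star$ is irrational at every radius $r>0$.

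## 6. Conclusion and Future Works

Under Assumption 1, infinite-horizon DR-RO control with LTI measurement feedback has a unique, exponentially stabilizing solution at every radius. Its worst-case spectrum is bounded, and its value is described by a polynomial with rational coefficients.

Two questions remain. We recover the controller from that polynomial only when $\min(d,m)=1$, and do not know whether a linear recovery exists otherwise. Also, Corollary 12 gives a unique fixed point, but we do not prove that iterating the map converges. Our convergence guarantee is for the convex programs of Corollary 13.

## References

- F. Al Taha, S. Yan, E. Bitar (2023). A distributionally robust approach to regret optimal control using the Wasserstein distance. arXiv:2304.06783.
- J.-S. Brouillon et al. (2023). Distributionally robust infinite-horizon control: from a pool of samples to the design of dependable controllers. Preprint.
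- G. Goel, B. Hassibi (2021). Regret-optimal measurement-feedback control. *L4DC*, 1270–1280.
- D. Gramlich, S. Yan, C. W. Scherer, C. Ebenbauer (2025). Distributionally robust LMI synthesis for LTI systems. arXiv:2509.23493.
- J. Hajar, T. Kargin, B. Hassibi (2023). Wasserstein distributionally robust regret-optimal control under partial observability. arXiv:2307.04966.
- J. Hajar, T. Kargin, V. Malik, B. Hassibi (2024). The distributionally robust infinite-horizon LQR. arXiv:2408.06230.
- T. Kailath, A. H. Sayed, B. Hassibi (2000). *Linear Estimation*. Prentice Hall.
- T. Kargin, J. Hajar, V. Malik, B. Hassibi (2023). Wasserstein distributionally robust regret-optimal control in the infinite-horizon. arXiv:2312.17376.
- T. Kargin, J. Hajar, V. Malik, B. Hassibi (2024a). Infinite-horizon distributionally robust regret-optimal control. *ICML*; arXiv:2406.07248.
- T. Kargin, J. Hajar, V. Malik, B. Hassibi (2024b). Distributionally robust Kalman filtering over finite and infinite horizon. arXiv:2407.18837.
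- L. Lempert (1981). La métrique de Kobayashi et la représentation des domaines sur la boule. *Bull. Soc. Math. France* 109.
- A. J. Macintyre, W. W. Rogosinski (1950). Extremum problems in the theory of analytic functions. *Acta Math.* 82.
- J. Moser, A. P. Veselov (1991). Discrete versions of some classical integrable systems and factorization of matrix polynomials. *Comm. Math. Phys.* 139.
- J. Nylöf, D. Kuhn, J. Lygeros, G. Ferrari-Trecate (2026). Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653.
- O. Sabag, G. Goel, S. Lale, B. Hassibi (2021). Regret-optimal controller for the full-information problem. *ACC*, 4777–4782.
- N. Wiener, P. Masani (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.* 98.
- S. Yan, C. W. Scherer (2025). Distributional robustness in output feedback regret-optimal control. arXiv:2508.10150.
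- K. Zhou, J. C. Doyle, K. Glover (1996). *Robust and Optimal Control*. Prentice Hall.

# Appendix

## A. Proofs of Theorems

### A.1 Proof of Lemma 3

Fix $\gamma>\lambda(Q)$. Write $C=C_Q$ and $H=H_Q$, and let $g(\gamma)$ be the expression minimized in (2). For vectors $x,x_\circ$, completing the square gives
$$
x^*Cx-\gamma|x-x_\circ|^2=\gamma x_\circ^*(H-I)x_\circ-(x-Hx_\circ)^*(\gamma I-C)(x-Hx_\circ). \tag{15}
$$
We also use a standard fact. The expected periodogram of a stationary process with integrable spectral density is a Fejér mean of that density, and so converges to it in $L_1$.

**Step 1: Upper bound.** Couple a law in $\mathfrak W_\tau$ optimally with the nominal law. Apply (15) to the Fourier transforms of the two windows and drop the last term. Integration, expectation and division by $|\mathbb I_\tau|$ show that the upper limit in Problem 2 is at most $g(\gamma)$.

**Step 2: Lower bound.** Let $\|\Phi-M_\circ^{1/2}\|_F\le r$. The stationary process $w=\Phi M_\circ^{-1/2}w_\circ$ has spectral density $\Phi\Phi^*$, and $\mathbb E|w_t-w_{\circ,t}|^2\le r^2$. Its window laws lie in $\mathfrak W_\tau$. So the lower limit in Problem 2 is at least $\operatorname{Tr}(C\Phi\Phi^*)$.

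**Step 3: The bounds agree.** Put $\Phi_\gamma=HM_\circ^{1/2}$. Applying (15) column by column gives
$$
\operatorname{Tr}(C\Phi\Phi^*)+\gamma\big(r^2-\|\Phi-M_\circ^{1/2}\|_F^2\big)=g(\gamma)-\big\|(\gamma I-C)^{1/2}(\Phi-\Phi_\gamma)\big\|_F^2 . \tag{16}
$$
The quantity $\|\Phi_\gamma-M_\circ^{1/2}\|_F$ is continuous in $\gamma$ and tends to zero at infinity. If it equals $r$ for some $\gamma$, take $\Phi=\Phi_\gamma$.

Otherwise it is always less than $r$. Choose $\Xi$ with $\|\Xi\|_F=1$ and $\operatorname{Tr}(\Xi^*(\gamma I-C)\Xi)\le2(\gamma-\lambda(Q))$. Choose $t\in[0,2r]$ so that $\Phi=\Phi_\gamma+t\Xi$ is at distance $r$ from $M_\circ^{1/2}$. By (16),
$$
\operatorname{Tr}(C\Phi\Phi^*)\ge g(\gamma)-8r^2(\gamma-\lambda(Q)).
$$
Let $\gamma\downarrow\lambda(Q)$. ∎

### A.2 An A Priori Estimate

Primes denote derivatives in $\omega$. As in elliptic regularity theory, we test the first-order condition against the second derivative of the solution.

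**Lemma 14.** Let $Q\in\mathcal P_k$ be feasible at level $\gamma$, and put $M=H_QM_\circ H_Q$. Suppose that
$$
\operatorname{Tr}(MT_Q^*T_2\,\delta\,T_3)=0\qquad\text{for all }\delta\in\mathcal P_k. \tag{17}
$$
Then, with $c$ independent of $k$ and $\gamma$,
$$
M\succeq c^{-1}I,\qquad \|M\|_{\rm op}\le c(\operatorname{Tr}M)^{4/3},\qquad \|Q'\|_F^2\le c\gamma\operatorname{Tr}M .
$$

*Proof.* **Step 1: Normalization.** Set
$$
q=\gamma^{-1/2}Q,\qquad G_1=\gamma^{-1/2}T_1M_\circ^{-1/2},\qquad G_3=T_3M_\circ^{-1/2},\qquad G=G_1+T_2qG_3,
$$
$$
\Gamma=M_\circ^{-1/2}(I+\gamma^{-1}T_\circ^*T_\circ)M_\circ^{-1/2},\qquad X=\Gamma-G^*G,\qquad Y=X^{-1}.
$$
Then $Y=M_\circ^{1/2}H_QM_\circ^{1/2}$ and $Y^2=M_\circ^{1/2}MM_\circ^{1/2}$.

Because $\gamma>\gamma_{\rm RO}>0$, the functions $\Gamma,G_1,T_2,G_3$ and their first two derivatives are bounded by $c$. So are the left inverse $T_2^\dagger$ and the right inverse $G_3^\dagger$. From $0\prec X\preceq\Gamma$, it follows that $X$, $G$ and $q$ are bounded by $c$, and that $Y\succeq c^{-1}I$. This gives the first claim.

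Define the scalar functions
$$
f=\operatorname{tr}Y,\qquad \alpha=|YX'Y^{1/2}|,\qquad \beta=|G'Y| .
$$
Note that $|Y|\le f$ and $c^{-1}\operatorname{tr}M\le f^2\le c\operatorname{tr}M$.

**Step 2: An energy inequality.** Differentiating twice gives
$$
f''=2\alpha^2+2\beta^2+2\operatorname{Re}\operatorname{tr}(YG^*G''Y)-\operatorname{tr}(Y\Gamma''Y). \tag{18}
$$
The difference $G'-T_2q'G_3$ is bounded by $c$. Moreover,
$$
T_2'q'G_3=T_2'T_2^\dagger(T_2q'G_3),\qquad T_2q'G_3'=(T_2q'G_3)G_3^\dagger G_3' .
$$
Therefore
$$
G''=T_2q''G_3+B_1G'+G'B_2+B_3,\qquad |B_i|\le c .
$$
We insert these four terms in (18).

Since $q''\in\mathcal P_k$, the first integrates to zero by (17). The terms with $B_1$ and $B_3$ are at most $cf\beta$ and $cf^2$ in absolute value. For the term with $B_2$, use
$$
G^*G'=\Gamma'-X'-G'^*G .
$$
Since $|YX'|=|YX'Y^{1/2}X^{1/2}|\le c\alpha$ and $|YG'^*|=\beta$, we get
$$
|\operatorname{tr}(YG^*G'B_2Y)|\le cf\,|YG^*G'|\le cf(f+\alpha+\beta).
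$$
The last term of (18) is at most $cf^2$ in absolute value.

By periodicity, $\int f''=0$. Hence $\int(\alpha^2+\beta^2)\le c\int f(f+\alpha+\beta)$. Young's inequality gives
$$
\int(\alpha^2+\beta^2)\le c\int f^2\le c\operatorname{Tr}M. \tag{19}
$$

**Step 3: Pointwise bounds.** By Cauchy–Schwarz, $|f'|=|\operatorname{tr}(YX'Y)|\le\alpha f^{1/2}$. Thus $|(f^{3/2})'|\le\frac32\alpha f$, and
$$
\max f^{3/2}\le\min f^{3/2}+\tfrac32\int\alpha f\le c(\operatorname{Tr}M)^{3/4}+c\operatorname{Tr}M\le c\operatorname{Tr}M .
$$
The last step uses $\operatorname{Tr}M\ge c^{-1}$. As $\|M\|_{\rm op}\le c\max f^2$, the second claim follows. Finally, $|q'|\le c(1+|G'|)\le c(1+\beta)$, so (19) gives the third. ∎

### A.3 Proof of Theorem 5

**Step 1: Sufficiency and uniqueness.** Let a feasible $Q$ satisfy (3). For any $\widehat Q\in H_\infty$, the cross term vanishes, so
$$
\operatorname{Tr}(C_{\widehat Q}M)=\operatorname{Tr}(C_QM)+\|T_2(\widehat Q-Q)T_3M^{1/2}\|_F^2 . \tag{20}
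$$
Suppose that $\widehat Q$ is feasible, and write $H=H_Q$, $\widehat H=H_{\widehat Q}$. Expanding $(\widehat H-H)\widehat H^{-1}(\widehat H-H)\succeq0$ gives
$$
\widehat H-H\succeq H(H^{-1}-\widehat H^{-1})H=\gamma^{-1}H(C_{\widehat Q}-C_Q)H.
$$
Together with (20), this yields
$$
\Psi_\gamma(\widehat Q)-\Psi_\gamma(Q)\ge\gamma^{-1}\|T_2(\widehat Q-Q)T_3M^{1/2}\|_F^2 . \tag{21}
$$
By the rank conditions, $Q$ is the unique minimizer.

**Step 2: Polynomial minimizers.** Fix $0<\eta<\gamma-\gamma_{\rm RO}$, and choose $\widehat Q$ with $\lambda(\widehat Q)<\gamma-\eta$. The matrix $C_Q(\omega)$ is matrix-convex in the value of $Q$, and is Lipschitz in $\omega$ for a fixed bounded value. Let $\mathsf F_k$ be the Fejér kernel of unit mass on $[-\pi,\pi]$. Jensen's inequality gives
$$
\lambda(\mathsf F_k*\widehat Q)\le\lambda(\widehat Q)+O\Big(\int|h|\,\mathsf F_k(h)\,dh\Big).
$$
The integral tends to zero. So some polynomial $Q^s$ satisfies $\lambda(Q^s)\le\gamma-\eta$.

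For $k\ge\deg Q^s$, the feasible part of $\mathcal P_k$ is nonempty, open and bounded. At a boundary point there is a unit vector $x$ for which the smooth nonnegative function $x^*(\gamma I-C_Q)x$ vanishes at some $\omega_0$. This function is $O((\omega-\omega_0)^2)$, so its reciprocal is not integrable. For feasible controllers,
$$
\operatorname{tr}H_Q\ge\frac{\gamma}{x^*(\gamma I-C_Q)x}.
$$
By Fatou's lemma, $\Psi_\gamma$ tends to infinity at the boundary. Hence it has an interior minimizer $Q^{(k)}$.

The derivative of $\Psi_\gamma$ in the direction $\delta$ is $2\gamma^{-1}\operatorname{Tr}(MT_Q^*T_2\delta T_3)$. So $Q^{(k)}$ satisfies (17), and (20) holds within $\mathcal P_k$. Writing $M^{(k)}$ for its spectrum, we obtain
$$
\begin{aligned}
\eta\operatorname{Tr}M^{(k)}&\le\operatorname{Tr}\big((\gamma I-C_{Q^s})M^{(k)}\big)\le\operatorname{Tr}\big((\gamma I-C_{Q^{(k)}})M^{(k)}\big)\\
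&=\gamma\Psi_\gamma(Q^{(k)})\le\gamma\Psi_\gamma(Q^s)\le\gamma^2\eta^{-1}\operatorname{Tr}M_\circ .
\end{aligned} \tag{22}
$$

**Step 3: Passage to the limit.** By (22) and Lemma 14, the controllers $Q^{(k)}$ are uniformly bounded and uniformly $\frac12$-Hölder. The functions $H_{Q^{(k)}}$ are also uniformly bounded, because $H_Q^2\preceq cM$.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous causal $Q$. The bound on $H_{Q^{(k)}}$ makes $Q$ feasible and gives uniform convergence of the spectra. Passing to the limit in (17), for each polynomial $\delta$, gives (3).

By Step 1, $Q=Q_\gamma$ is the unique minimizer, so it does not depend on $\eta$. The bounds of Lemma 14 and (22) pass to the limit. Letting $\eta\uparrow\gamma-\gamma_{\rm RO}$ proves (4).

**Step 4: Holomorphic extension.** We use the reflection argument familiar from stationary discs (Lempert, 1981). In $T_2^*T_QH_QM_\circ H_QT_3^*$, treat $Q^*$ as an independent matrix variable $\widetilde Q$. This defines a rational map $\mathcal Z(z,Q,\widetilde Q)$. It is holomorphic near $(z_0,Q_\gamma(z_0),Q_\gamma(z_0)^*)$ whenever $|z_0|=1$.

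At this point, vary $Q$ by a complex matrix $\delta\neq0$ and keep $\widetilde Q$ fixed. Write $T=T_Q$ and $K=T_2\delta T_3$. The variations of $H$ and $M$ are
$$
\dot H=\gamma^{-1}HT^*KH,\qquad \dot M=\gamma^{-1}(HT^*KM+MT^*KH).
$$
Consequently,
$$
\operatorname{tr}(\delta^*\dot{\mathcal Z})=\operatorname{tr}(KMK^*)+\gamma^{-1}\operatorname{tr}(K^*THT^*K\,M)+\gamma^{-1}\operatorname{tr}(K^*TMT^*K\,H)>0 .
$$
So $\partial\mathcal Z/\partial Q$ is invertible. The implicit function theorem gives a holomorphic map $h$ such that, on an arc around $z_0$,
$$
Q_\gamma(z)=h\big(z,\ (T_2^*T_{Q_\gamma}M_\gamma T_3^*)(z),\ Q_\gamma^*(z)\big).
$$
The last two arguments are continuous and anticausal. They extend holomorphically into the disc, continuously up to the circle. Near $z_0$, the right side is therefore holomorphic inside the circle, while the left side is holomorphic outside it. By Morera's theorem, $Q_\gamma$ extends across the arc. Compactness of the circle completes the proof. ∎

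### A.4 Proofs of Theorem 6 and Corollary 13

Let $\rho(\gamma)=\|(H_\gamma-I)M_\circ^{1/2}\|_F$. The triangle inequality gives
$$
(\operatorname{Tr}M_\gamma)^{1/2}\le(\operatorname{Tr}M_\circ)^{1/2}+\rho(\gamma). \tag{23}
$$

**Step 1: Every radius occurs.** Let $\gamma_i\to\gamma>\gamma_{\rm RO}$. The bounds in Step 3 of A.3 are uniform along this sequence. So every subsequence of $Q_{\gamma_i}$ has a further subsequence converging uniformly to a feasible solution of (3). That solution is $Q_\gamma$. Hence $\rho$ is continuous.

As $\gamma\to\infty$, (4) keeps $M_\gamma^{\pm1}$ and $H_\gamma$ bounded. Equation (20) with $\widehat Q=0$ then bounds $\|T_{Q_\gamma}\|_F$. Feasibility gives $\|T_{Q_\gamma}\|_{\rm op}\le c\sqrt\gamma$, so $\|C_{Q_\gamma}\|_F\le c\sqrt\gamma$. Since $H_\gamma-I=\gamma^{-1}H_\gamma C_{Q_\gamma}$, we get $\rho(\gamma)\to0$.

At the other end, $\lambda(Q_\gamma)\ge\gamma_{\rm RO}$. With (4) and (23), this gives
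$$
\frac{\gamma}{\gamma-\gamma_{\rm RO}}\le\|H_\gamma\|_{\rm op}\le c\|M_\gamma\|_{\rm op}^{1/2}\le c(1+\rho(\gamma))^{4/3}. \tag{24}
$$
Hence $\rho(\gamma)\to\infty$ as $\gamma\downarrow\gamma_{\rm RO}$, and (5) has a solution $\gamma_\star$. Inequality (24) also proves (7). Sharpness was shown in Section 5.

**Step 2: The saddle point.** By (5) and (16), $\Phi=H_{\gamma_\star}M_\circ^{1/2}$ is the unique maximizer of $\operatorname{Tr}(C_{Q_\star}\Phi\Phi^*)$ over the ball. Thus $R(Q_\star)=\operatorname{Tr}(C_{Q_\star}M_\star)$, and $\gamma_\star$ attains the infimum in (2). Step 2 of A.1 shows that $H_{\gamma_\star}w_\circ$ attains this value.

For any $Q$, we have $R(Q)\ge\operatorname{Tr}(C_QM_\star)$. Equation (20) now gives the saddle-point property and, using $M_\star\succeq c^{-1}I$, inequality (6).

In any saddle point, the controller minimizes $R$ and so equals $Q_\star$. The spectrum is then the unique maximizer $M_\star$. Likewise, any solution of (5) gives the same controller and the same function $(I-\gamma^{-1}C_{Q_\star})^{-1}$. Since $C_{Q_\star}\ne0$, the level is unique. ∎

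*Proof of Corollary 13.* The minimizers exist by Step 2 of A.3. By holomorphic extension, the degree-$k$ truncation of $Q_\gamma$ has uniform error $O(\varrho^k)$ for some $\varrho<1$. Near $Q_\gamma$ in the uniform norm, $\Psi_\gamma$ has a bounded second derivative. Its first derivative at $Q_\gamma$ vanishes on $H_\infty$. Comparing $Q^{(k)}$ with the truncation gives
$$
\Psi_\gamma(Q^{(k)})-\Psi_\gamma(Q_\gamma)=O(\varrho^{2k}).
$$
The first claim follows from (21). The second follows by choosing $\gamma=\gamma_\star$ in (2). ∎

### A.5 Proof of Theorem 9

We show that the coefficients of $\chi$ are meromorphic outside the circle and real on it. Deducing rationality from these two properties is classical in scalar extremal problems (Macintyre and Rogosinski, 1950). The choice of (8) was guided by the isospectral matrices of Moser and Veselov (1991), although no result of theirs is used.

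Write $F=F_{Q_\gamma}$, $H=H_\gamma$ and $M=M_\gamma$.

**Step 1: Algebraic identities.** Since $a\Upsilon=F$, feasibility gives
$$
N:=aJa^*=\gamma I-FH_\Pi F^*\succ0 .
$$
The matrix inversion lemma yields
$$
H=H_\Pi+H_\Pi F^*N^{-1}FH_\Pi,\qquad FH=\gamma N^{-1}FH_\Pi . \tag{25}
$$
The upper left block of $J$ is $-T_3H_\Pi T_3^*\prec0$. Together with $N\succ0$, this shows that $J$ is invertible, with $d$ positive and $m$ negative eigenvalues.

The matrix $P=a^*N^{-1}aJ$ is a projection, and $P^*J=JP$. Its range has the columns of $a^*$ as a basis. Because $ae=0$, its kernel has the columns of $J^{-1}e$ as a basis. These subspaces are $J$-orthogonal, so
$$
\nu:=e^*J^{-1}e\prec0,\qquad I-P=J^{-1}e\,\nu^{-1}e^* .
$$

We claim that
$$
N^{-1}aW(I-P)=Ze^* . \tag{26}
$$
Both sides vanish when multiplied on the right by $a^*$, whose lower block is $I_d$. So it suffices to compare their first $m$ columns. On the left, (25) gives
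$$
N^{-1}FH_\Pi M_\circ\big(H_\Pi+H_\Pi F^*N^{-1}FH_\Pi\big)T_3^*=\gamma^{-1}FMT_3^*=Z .
$$
This proves (26).

**Step 2: The roots are real.** Put $\mathcal A=J^{-1}W$. By (26),
$$
eZ^*aJ=(I-P^*)WP=J(I-P)\mathcal AP.
$$
Hence
$$
\chi=\det J\cdot\det\big(\mu I-[\mathcal A-(I-P)\mathcal AP]\big).
$$
The bracketed matrix is block triangular with respect to the range and kernel of $P$. In the bases above, its diagonal blocks are
$$
N^{-1}aWa^*\qquad\text{and}\qquad \nu^{-1}e^*J^{-1}WJ^{-1}e . \tag{27}
$$
The first has nonnegative eigenvalues. By (25), its nonzero eigenvalues are those of $M_\circ(H-H_\Pi)$.

The second has negative eigenvalues, because $\nu\prec0$ and $e^*J^{-1}WJ^{-1}e\succ0$. To check the latter, suppose that $\Upsilon^*J^{-1}ex=0$. Then $ex=\operatorname{diag}(0,\gamma I)J^{-1}ex$, whose upper block gives $x=0$.

This proves the statements about the roots. In particular, every coefficient of $\chi$ is real on the circle. Formula (10) follows from $\varphi=\operatorname{tr}(M_\circ(H-H_\Pi))$ and (2).

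**Step 3: The coefficients are rational.** We have $T_2^*T_{Q_\gamma}=\Delta^*F$. So (3) says that $Z$ is strictly anticausal. By Theorem 5, $eZ^*a$ is holomorphic on $\{|z|\ge1\}\cup\{\infty\}$. Write
$$
\chi=\det\left(\begin{bmatrix}\mu I+eZ^*a&-I\end{bmatrix}\begin{bmatrix}J\\W\end{bmatrix}\right).
$$
At any point, the pole order of a minor of $[J;W]$ is at most the McMillan multiplicity there. By the Cauchy–Binet formula, $\pi\chi_k\in H_\infty$ for every coefficient $\chi_k$ of $\chi$.

Since $\pi^*$ is a polynomial of degree $\kappa$ in $z$, the function $\pi^*\pi\chi_k$ contains no power $z^i$ with $i>\kappa$. It is real on the circle, so it contains none with $i<-\kappa$. Its Fourier coefficients are real, so it is a cosine polynomial of degree at most $\kappa$. This is (9). ∎

### A.6 Proof of Theorem 10

**One input.** By (27), $\mu_+=aWa^*/N$, and (26) becomes $a\Omega=NZe^*$. Take a scalar canonical factor $\ell$ with $|\ell|^2=1/N$. Then $\ell a\Omega=Ze^*/\ell^*$ is strictly anticausal. So $v=\ell a$ is a solution.

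Write any $H_2$ solution as $v=v_2a+[\xi\ \ 0]$, where $\xi=ve\in H_2$. The function
$$
\ell^*v\Omega a^*=\xi Z^*/\ell
$$
is strictly anticausal by its left side and causal by its right side. Hence $\xi Z^*=0$. Since $v\Omega$ is orthogonal to every causal row,
$$
0=\operatorname{Tr}\big(v\Omega[\xi\ \ 0]^*\big)=\operatorname{Tr}(v_2NZ\xi^*)+\operatorname{Tr}(\xi\Omega_{11}\xi^*)=\operatorname{Tr}(\xi\Omega_{11}\xi^*).
$$
Here $\Omega_{11}=T_3(H_\Pi M_\circ H_\Pi+\mu_+H_\Pi)T_3^*\succ0$. So $\xi=0$ and $v=v_2a$. If $v\neq0$, the $H_2$ function $v_2$ is nonzero almost everywhere, and the formula follows.

**One measurement.** By (27), $(I-P)\mathcal AJ^{-1}e=\mu_-J^{-1}e$. With (26), this gives
$$
\Omega e=P\mathcal AJ^{-1}e=a^*Z\nu .
$$
Take a canonical factor with $|\ell|^2=-1/\nu$. Then $\Omega e\ell=-a^*Z/\ell^*$ is strictly anticausal. So $v=e\ell$ is a solution.

Write any $H_2$ solution as $v=ev_1+[0;\xi]$, where $\xi=av\in H_2$. The function $\ell^*e^*\Omega v=-Z^*\xi/\ell$ is both strictly anticausal and causal, so $Z^*\xi=0$. Orthogonality gives
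$$
0=\operatorname{Tr}([0;\xi]^*\Omega v)=\operatorname{Tr}(\xi^*\Omega_{22}\xi).
$$
The block $J_{11}\prec0$ accounts for all the negative inertia of $J$. Its Schur complement is therefore positive definite, so $(J^{-1})_{22}\succ0$. Hence $\Omega_{22}\succeq-\mu_-(J^{-1})_{22}\succ0$. Thus $\xi=0$ and $v=ev_1$, which gives the formula. ∎

### A.7 Proofs of Theorem 11 and Corollary 12

**Step 1: Reduction to $d\times d$ matrices.** Following Goel and Hassibi (2021) and Hajar et al. (2023), split the disturbance into measured and unmeasured directions. We have $VV^*=I$ and $\Delta Q_\circ\Lambda=-F_1V^*$. Thus
$$
F_Q=EV+F_\circ,\qquad E=\Delta(Q-Q_\circ)\Lambda,\qquad F_\circ=F_1(I-V^*V).
$$
Since $C_{Q_\circ}=0$, we have $\Pi=-F_\circ^*F_\circ$. Using $F_\circ V^*=0$ and $F_\circ F_\circ^*=\gamma D$, we obtain
$$
VH_\Pi=V,\qquad F_QH_\Pi=EV+(I+D)^{-1}F_\circ,
$$
$$
N:=\gamma I-F_QH_\Pi F_Q^*=\gamma(I+D)^{-1}-EE^* .
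$$
A controller $Q\in H_\infty$ is feasible exactly when $N$ is uniformly positive definite. In that case (25) applies to $Q$. With $M=H_Q^2$, it gives
$$
F_QMV^*=\gamma N^{-1}\big(N+F_QH_\Pi^2F_Q^*\big)N^{-1}E=\Theta E,
$$
where
$$
\Theta=\gamma^2N^{-1}\Sigma N^{-1},\qquad \Sigma=(I+2D)(I+D)^{-2}.
$$
Since $\Delta$ and $\Lambda$ are canonical, (3) is equivalent to $\{\Theta E\}_+=0$.

**Step 2: Necessity.** Take $Q=Q_\gamma$ and factor $\Theta=U^*U$. The weight now acts on the left, as in the filtering problem of Kargin et al. (2024b). The condition $\{\Theta E\}_+=0$ says that $UE$ is strictly anticausal. Hence $UE=-S$, which is (12). Also
$$
\gamma^{-1}UNU^*=U(I+D)^{-1}U^*-\gamma^{-1}SS^* .
$$
The left side is positive definite, and its square is $\gamma^{-2}UN\Theta NU^*=U\Sigma U^*$. This proves (11).

For any $U\in H_\infty$ and $i\ge0$, the coefficient of $z^{i+1}$ in $U\Delta Q_\circ\Lambda$ is $\sum_tU_t\overline C\,\overline A^{\,t+i}\overline B$. This proves (13), by the computation used in Lemma 11 of Kargin et al. (2023).

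**Step 3: Sufficiency.** Let $U$ solve (11) with $U^{\pm1}\in H_\infty$, and define $Q$ by (12). This $Q$ is bounded by (13). It is causal because it equals $\Delta^{-1}U^{-1}\{U\Delta Q_\circ\Lambda\}_+\Lambda^{-1}$.

Equation (11) gives $\gamma^{-1}UNU^*=(U\Sigma U^*)^{1/2}$. So $N$ is uniformly positive definite, and squaring gives $U^*U=\Theta$. Then $\Theta E=-U^*S$ is strictly anticausal. By Theorem 5, $Q=Q_\gamma$. Thus $\Theta$ is determined, and $U$ is determined up to a constant orthogonal left factor. ∎

*Proof of Corollary 12.* For $d=1$, equation (11) is
$$
|U|^2-\sqrt{1+2D}\,|U|-\gamma^{-1}(1+D)SS^*=0 .
$$
Its only positive root gives (14). Fixed points of the stated map correspond exactly to solutions of (11) with $U_0>0$. By Theorem 11, there is exactly one.

If $Q_\gamma$ is rational, so is $N$. From $|U|^2=\Theta$ and (14),
$$
\sqrt\zeta=\frac{2\gamma}{N(1+D)}-1,
$$
which is rational. Conversely, suppose that $\zeta$ is the square of a rational function. Since $\zeta\ge1$ on the circle, that function is real with constant sign there, so $\sqrt\zeta$ is rational. Then $|U|^2$ is rational by (14). Hence so are $U$ and, by (12), $Q_\gamma$. ∎
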